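# BAYESIAN INVERSION OF LOG-NORMAL DIFFUSION PROBLEMS BELOW THE MONTE CARLO COST: HÖLDER-SUMMABLE PRIORS IN CONVEX POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The work needed to compute posterior expectations for elliptic diffusion problems with log-normal coefficient is analyzed in convex polytopes of dimension $d\ge2$. The functions in the expansion of the Gaussian field are assumed to decay like $j^{-s}$, $s>1$, in the maximum norm. Their $t$-Hölder norms, $0<t\le1$, are assumed to have a nonincreasing summable majorant. The source and the weights defining the observations and the quantity of interest are piecewise $t$-Hölder. Suppose that the coefficient has a positive deterministic summand, or that $s>2$ and the source and observation weights are nonnegative. Then root mean square error $\varepsilon$ is attained with expected work $O(\varepsilon^{-2d/(d+2t)-\eta})$ for every $\eta>0$. The exponent $2d/(d+2t)$ is below the Monte Carlo exponent $2$, and no algorithm using point values can lower it on this class. Without either additional condition, we prove the bound $O(\varepsilon^{-2}\exp(-c(\log\log\varepsilon^{-1})^2))$.

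## 1. Introduction

We study the cost of Bayesian prediction when the unknown is the coefficient of the boundary value problem

$$-\nabla\cdot(K\nabla P)=f\ \text{ in }D\subset\mathbb R^d,\quad P|_{\partial D}=0,\qquad K=K_*+e^{g(u)},\quad g(u)=\bar K+\sum_{j\ge1}u_j\psi_j. \tag{1.1}$$

Under the prior $\gamma$, the $u_j$ are independent standard normal variables. The data are

$$\delta=\mathcal G(u)+\vartheta\in\mathbb R^k,\qquad \mathcal G(u)=(\mathcal O_1(P),\dots,\mathcal O_k(P)),\qquad \vartheta\sim N(0,\Sigma),$$

with linear functionals $\mathcal O_i$ and a positive definite matrix $\Sigma$. Writing $|y|_\Sigma^2=y^\top\Sigma^{-1}y$, the posterior is

$$\frac{d\gamma^\delta}{d\gamma}=\frac1Z\exp(-\Phi(u;\delta)),\qquad \Phi(u;\delta)=\frac12|\delta-\mathcal G(u)|_\Sigma^2. \tag{1.2}$$

The task is to approximate $\mathbb E^{\gamma^\delta}[\ell(P)]$, for a linear functional $\ell$, with root mean square error $\varepsilon$.

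Hoang and Schwab [11, Theorem 4.14] analyzed a Markov chain Monte Carlo (MCMC) method with Finite Element (FE) discretization for this problem. If $\|\psi_j\|_\infty\le cj^{-s}$ and the FE method has order $t$, their bound on the expected work is

$$\varepsilon^{-2-d/t-1/q}\,|\log\varepsilon|^{d-1},\qquad q=s-1. \tag{1.3}$$

Multilevel MCMC [3, 10] and multilevel Monte Carlo ratio estimators [16] replace the product of sampling cost and solver cost by, at best, their maximum. Quasi-Monte Carlo and sparse grid methods [4, 9, 16] can also reduce the sampling cost below $\varepsilon^{-2}$. The multilevel posterior analysis in [4, Section 7.6.2] does so for a coefficient with a positive summand $K_*$. These methods all include a FE solve of accuracy $\varepsilon$. For $t$-Hölder coefficients their work bounds are therefore at least $\varepsilon^{-d/(2t)}$, even when duality doubles the FE order.

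Theorem 4.3 below replaces (1.3) by

$$\varepsilon^{-\frac{2d}{d+2t}-\eta}\qquad\text{for every }\eta>0. \tag{1.4}$$

It applies in convex polytopes with $d\ge2$. The $t$-Hölder norms of the $\psi_j$ must have a nonincreasing summable majorant, and $f,\ell,\mathcal O_i$ must be given by piecewise $t$-Hölder functions. In addition, either $\inf K_*>0$, or $s>2$ and $f,\mathcal O_1,\dots,\mathcal O_k$ are nonnegative. The second alternative includes the purely log-normal case $K_*=0$. When neither alternative holds, the theorem still improves on $\varepsilon^{-2}$ by more than any power of $|\log\varepsilon|$.

The exponent $2d/(d+2t)$ is smaller than $2$. It is also smaller than $d/(2t)$, except for $d=2$, $t=1$, where both equal $1$. For $d=3$ and $t=1$ it is $6/5$, against $5+1/q$ in (1.3) and $3/2$ for one FE solve. Proposition 4.4 shows that it is optimal for algorithms using point values. Our hypotheses on the data are stronger than those of [11], which allows $f\in L^2(D)$ and functionals in $H^{-1}(D)$, and also discusses nonconvex domains.

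The estimator is a ratio of two prior integrals, as in [16]. Its main component is a randomized forward solver of almost optimal order whose output, for fixed random numbers, is holomorphic in $g$. Its error bound holds in a complex strip of fixed width, with constants that grow only exponentially in the Hölder norm of $g$. These properties allow it to be used inside a sparse grid rule for the Gaussian measure.

Several ideas come from earlier work.

- Correcting a deterministic approximation by Monte Carlo gives optimal rates for integral equations [8] and for fixed smooth elliptic operators [7].
- Our random walk is a variant of the walk on spheres [12]. For variable coefficients, see [15], which treats smooth coefficients, and [2], which uses walks for the Laplacian as building blocks.
- The gain from symmetry in sparse quadrature is analyzed in [18]. Solver accuracies depending on the multi-index are used in [4, Section 7].
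- Section 4.2 uses the single-term estimator of [14]. The lower bound follows Bakhvalov's method; see [13].
- Estimate (7.1) was suggested by the logarithmic localization bounds for electrical flows in [17], which were later sharpened by Gurel-Gurevich, Nachmias and Sachdeva.

Section 2 states the assumptions and extends the posterior density to complex coefficients. Section 3 constructs the forward solver. Section 4 treats the integration over $u$ and proves the complexity bounds. Two longer proofs are deferred to Appendices A and B.

The letters $c,C$ denote positive constants. They may depend on $D$, the mesh family, $t,k,\Sigma,\delta$, the bounds in the assumptions, and the exponents $\eta,\lambda$ fixed below. For $R\ge1$, we write $A\lesssim_RB$ if $A\le e^{CR}B$. The root mean square of a random variable is denoted by $\|\cdot\|_{\rm rms}$.

## 2. Elliptic equations with complex log-normal coefficients

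### 2.1. Assumptions and work model

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope, and let $0<t\le1$. Let $X$ be the space of complex $t$-Hölder functions on $\bar D$, with norm $\|v\|_X=\|v\|_\infty+[v]_t$.

We use nested, shape regular simplicial meshes $\mathcal T^l$, obtained by uniform refinement of $\mathcal T^0$, with diameters comparable to $h=2^{-l}$. The continuous piecewise linear functions on $\mathcal T^l$ that vanish on $\partial D$ form the space $V^l$.

**Assumption 2.1.** *The functions $K_*\ge0$, $\bar K$ and $\psi_j$ are real and belong to $X$. Moreover,*

$$\|\psi_j\|_\infty\le b_j:=c_0j^{-s},\qquad \|\psi_j\|_X\le\bar b_j,$$

*where $s>1$ and $(\bar b_j)$ is positive, nonincreasing and summable.*

For $t=1$, these are the conditions on the prior in [11, Assumptions 4.3 and 4.5], with the monotonicity of $\bar b_j$ added.

**Assumption 2.2.** *We have $\ell(v)=\int_Do_0v$ and $\mathcal O_i(v)=\int_Do_iv$. The functions $f,o_0,\dots,o_k$ are real, bounded, and $t$-Hölder in the interior of each simplex of $\mathcal T^0$.*

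These two assumptions are in force throughout. The next one is used only where stated.

**Assumption 2.3.** *One of the following holds:*

*(a) $\inf_DK_*>0$;*

*(b) $s>2$ and $f,o_1,\dots,o_k\ge0$.*

We charge one unit of work for an arithmetic operation, a comparison, an elementary function, the normal distribution function, or a uniform or normal random number. One point value of one of $K_*,\bar K,\psi_j,f,o_i$ also costs one unit. Thus evaluating $J$ terms of $g(u)$ costs $O(J)$, as in [11]. Algorithms may use the bounds in the assumptions.

Since $\mathbb Ee^{y|u_1|}\le e^{y^2/2+y}$ for $y\ge0$ [11, (4.19)], we have

$$\mathbb E\exp\Big(y\sum_j\bar b_j|u_j|\Big)<\infty\qquad\text{for all }y\ge0. \tag{2.1}$$

### 2.2. The posterior density in a complex strip

For $R\ge1$ and $0<\theta\le1$, set

$$\mathcal S(R,\theta)=\{g\in X:\ \|g\|_X\le R,\ \|\operatorname{Im}g\|_\infty\le\theta\}.$$

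For $g\in\mathcal S(R,1)$, the coefficient $a=K_*+e^g$ satisfies

$$\operatorname{Re}a\ge a_-:=e^{-R}\cos1,\qquad \|a\|_X\le a_+:=e^{CR}. \tag{2.2}$$

By the Lax–Milgram lemma there is a unique $P(g)\in H_0^1(D;\mathbb C)$ with $\int a\nabla P\cdot\nabla v=\int fv$ for all $v\in H_0^1$. Dot products are bilinear. The map $g\mapsto P(g)$ is holomorphic on $\{\|\operatorname{Im}g\|_\infty<\pi/2\}$, because operator inversion is holomorphic. Subtracting the equations gives, on $\mathcal S(R,1)$,

$$\|P(g)\|_{H^1}\lesssim_R1,\qquad \|P(g)-P(g')\|_{H^1}\lesssim_R\|g-g'\|_\infty. \tag{2.3}$$

For $y=(y_0,y')\in\mathbb C\times\mathbb C^k$, define

$$\Theta(y)=(1,y_0)\exp\Big(-\tfrac12(\delta-y')^\top\Sigma^{-1}(\delta-y')\Big),\qquad \mathcal Y(g)=\Big(\int_Do_iP(g)\Big)_{i=0}^k,$$

and put $F=\Theta\circ\mathcal Y$. Then

$$(Z,Z')=\mathbb E^\gamma F(g(u)),\qquad \mathbb E^{\gamma^\delta}[\ell(P)]=Z'/Z. \tag{2.4}$$

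By (2.1), (2.3) and Jensen's inequality, $|Z'|\le C$ and $Z\ge\exp(-\mathbb E^\gamma\Phi)\ge z_0$, where $z_0>0$ depends only on the given bounds.

**Proposition 2.4.** *Let $\theta(R)=e^{-CR}$ with $C$ sufficiently large. Then*

$$|\Theta(y)|\lesssim_R1\quad\text{whenever }|y-\mathcal Y(g)|\le2\text{ for some }g\in\mathcal S(R,\theta(R)). \tag{2.5}$$

*Under Assumption 2.3(a), this holds with $\theta(R)=1$. Under Assumption 2.3(b), it holds with $\theta(R)=cR^{-2}$.*

*Proof.* We have $|y_0|\lesssim_R1$, and the exponential in $\Theta$ has modulus

$$\exp\big(\tfrac12|\operatorname{Im}y'|_\Sigma^2-\tfrac12|\delta-\operatorname{Re}y'|_\Sigma^2\big). \tag{2.6}$$

The vector $\mathcal Y(\operatorname{Re}g)$ is real, so (2.3) gives $|\operatorname{Im}\mathcal Y(g)|\lesssim_R\theta$. This proves the first assertion. In case (a), $\operatorname{Re}a\ge\inf K_*$, so $|\mathcal Y(g)|\le C$ independently of $R$. Case (b) is proved in Appendix B. □

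From now on, $\theta(R)$ is one of these admissible choices and $\mathcal S_R=\mathcal S(R,\theta(R))$.

## 3. Randomized Finite Element Method

We call a randomized algorithm with input $g$ *analytic* if it has two properties. Its evaluation points and its sequence of operations do not depend on $g$. For fixed random numbers, its output is an entire function of the finitely many values of $g$ that it reads. The algorithm may depend on $R$. In this section, a value of $g$ costs one unit.

### 3.1. Sampling the dual solution

Fix $0<\eta<1/d$, and let $\rho(x)=\operatorname{dist}(x,\partial D)$. This function is concave on $\bar D$. For $o\in\{o_0,\dots,o_k\}$, let $z\in H_0^1$ solve $-\nabla\cdot(a\nabla z)=o$.

**Proposition 3.1.** *For $g\in\mathcal S(R,1)$, the function $z$ is continuous on $\bar D$, vanishes on $\partial D$, and satisfies $\|z\|_\infty+\|\rho^\eta\nabla z\|_\infty\lesssim_R1$.*

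*For each $l\ge1$ there is an analytic algorithm with additional inputs $x\in D$ and $W\in\mathbb C^d$, and with expected work $\lesssim_Rl^C$, whose output $\hat z$ is linear in $W$ and has the following property. Let $(x,W)$ be random and independent of the algorithm's random numbers. Suppose that $x$ has a density and that $\sigma^2=\mathbb E[|W|^2\rho(x)^{-2\eta}]<\infty$. Then, for $g\in\mathcal S(R,1)$,*

$$|\mathbb E\hat z-\mathbb E[W\cdot\nabla z(x)]|\lesssim_R2^{-dl}\sigma,\qquad \|\hat z\|_{\rm rms}\lesssim_Rl\sigma.$$

The proof occupies Appendix A.

### 3.2. Finite Element solution and residual correction

Let $a_h,f_h,o_h$ be the piecewise constant functions given by the values at the barycenters of $\mathcal T^l$. For $P_h\in V^l$ and $v\in H_0^1$, integration by parts gives

$$\operatorname{Res}(v):=\int_Df_hv-\int_Da_h\nabla P_h\cdot\nabla v=\sum_T\int_Tf_hv+\sum_EJ_E\int_Ev. \tag{3.1}$$

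Here $E$ runs over the interior facets, and the constant $J_E$ is the suitably signed jump of the normal component of $a_h\nabla P_h$.

**Lemma 3.2.** *A deterministic analytic algorithm with work $\lesssim_Rl^Ch^{-d}$ computes $P_h\in V^l$ such that, for $g\in\mathcal S(R,1)$,*

$$\|P-P_h\|_{H^1}^2+h^d\sum_E|J_E|^2\lesssim_Rh^{2t},\qquad |\operatorname{Res}(v)|\lesssim_Rh^{d+2}\|\nabla v\|_{L^2}\quad(v\in V^l).$$

*Proof.* The preconditioner of [1] costs $O(h^{-d})$ per application and gives the Dirichlet Laplacian on $V^l$ condition number $O(l^2)$. After scaling, the preconditioned operator with coefficient $a_h$ has norm at most $a_+$ in the associated inner product. Its real part is at least $ca_-l^{-2}$. Richardson iteration with step $ca_-l^{-2}/a_+^2$ therefore contracts by the factor $1-e^{-CR}l^{-4}$.

Start from zero. After a fixed number $\lesssim_Rl^5$ of steps, the iterate $P_h$ is within $h^{d+2}$ in $H^1$ of the Galerkin solution for $a_h,f_h$. It is a polynomial in the values of $a_h$, and the second estimate follows.

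For the first estimate, let $\tilde a$ be the continuous piecewise linear interpolant of $a$. Then

$$\operatorname{Re}\tilde a\ge a_-,\qquad \|a-\tilde a\|_\infty+\|a-a_h\|_\infty+h\|\nabla\tilde a\|_\infty\lesssim_Rh^t.$$

The solution $\tilde P$ with coefficient $\tilde a$ satisfies $\|P-\tilde P\|_{H^1}\lesssim_Rh^t$ and

$$-\Delta\tilde P=(f+\nabla\tilde a\cdot\nabla\tilde P)/\tilde a.$$

In a convex domain, $\|w\|_{H^2}\le C\|\Delta w\|_{L^2}$ for $w\in H_0^1$ with $\Delta w\in L^2$ [6, Theorem 3.2.1.2]. Hence $\|\tilde P\|_{H^2}\lesssim_Rh^{t-1}$. Since $\|f-f_h\|_{L^2}\le Ch^t$, Strang's lemma yields $\|\tilde P-P_h\|_{H^1}\lesssim_Rh^t$.

The flux $\tilde a\nabla\tilde P$ has $H^1$ norm $\lesssim_Rh^{t-1}$, and so has no jumps. The scaled trace inequality now gives

$$h^d\sum_E|J_E|^2\le C\|a_h\nabla P_h-\tilde a\nabla\tilde P\|_{L^2}^2+Ch^2\|\tilde a\nabla\tilde P\|_{H^1}^2\lesssim_Rh^{2t}.\qquad\square$$

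Put $\mathcal Y_h=(\int o_{i,h}P_h)_{i=0}^k$ and $\mathcal E_h=\mathcal Y-\mathcal Y_h$. Lemma 3.2 implies $|\mathcal E_h|\lesssim_Rh^t$.

**Lemma 3.3.** *An analytic algorithm with expected work $\lesssim_Rl^Ch^{-d}$ computes $\hat{\mathcal E}$ such that*

$$\|\hat{\mathcal E}-\mathcal E_h\|_{\rm rms}\lesssim_Rl\,h^{d/2+t-\eta}\qquad(g\in\mathcal S(R,1)).$$

*Proof.* Consider one component, with weight $o$ and dual solution $z$. We have $\int oP=\int fz$ and $\int oP_h=\int a\nabla P_h\cdot\nabla z$. With $I_h$ denoting nodal interpolation, the component equals

$$\int(o-o_h)P_h+\int(a_h-a)\nabla P_h\cdot\nabla z+\int(f-f_h)z+\operatorname{Res}(z-I_hz)+\operatorname{Res}(I_hz). \tag{3.2}$$

Since $\|\nabla I_hz\|_{L^2}\le Ch^{-1}\|z\|_\infty$, the last term is $\lesssim_Rh^{d+1}$. We discard it.

Draw a simplex $T$ uniformly and a point $y_1$ uniformly in $T$. Integrals over $D$ become expectations with the bounded factor $|T|\,\#\mathcal T^l$. This gives an unbiased sample of the first term with root mean square $\lesssim_Rh^t$.

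We claim that the three middle terms are sums of boundedly many expectations $\mathbb E[W\cdot\nabla z(x)]$, where $x$ has a density independent of $g$ and

$$\mathbb E[|W|^2\rho(x)^{-2\eta}]\lesssim_Rh^{2t-2\eta}. \tag{3.3}$$

Since $\rho(y_1)\ge\operatorname{dist}(y_1,\partial T)$ and $2\eta<1$, we have $\mathbb E[\rho(y_1)^{-2\eta}\mid T]\le Ch^{-2\eta}$. For the second term of (3.2), take $x=y_1$. The claim follows because $\nabla P_h$ is constant on $T$.

For the other terms, let $U$ be uniform on $(0,1)$. For each $y\in\bar D$ and almost every $y_1$,

$$z(y_1)-z(y)=\mathbb E_U[(y_1-y)\cdot\nabla z(x)],\qquad x=y+U(y_1-y). \tag{3.4}$$

If $y$ and $y_1$ are independent given $T$, then $x$ has a density. Concavity gives $\rho(x)\ge U\rho(y_1)$, so again $\mathbb E[\rho(x)^{-2\eta}\mid T,y]\le Ch^{-2\eta}$. We apply (3.4) in three ways.

- For $\int(f-f_h)z$, take a fixed $y\in\partial D$. Then $|W|\le Ch^t$.
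- For the volume terms in (3.1), take a uniformly chosen vertex $y$ of $T$. Then $\int_T(z-I_hz)=|T|\,\mathbb E[z(y_1)-z(y)\mid T]$, and $|W|\le Ch$.
- For the facet terms, draw $E$ uniformly and let $T$ be adjacent to it. Draw a uniform point $y\in E$ and a uniform vertex $y'$ of $E$. Then $\int_E(z-I_hz)=|E|\,\mathbb E[z(y)-z(y')\mid E]$. Apply (3.4) to both $y$ and $y'$. The number of facets is comparable to $h^{-d}$, so $|W|\le C|J_E|$, and Lemma 3.2 gives (3.3).

This proves the claim. Apply Proposition 3.1 to each pair $(x,W)$, and average $\lceil h^{-d}\rceil$ independent samples of all the terms. The function $P_h$ is computed only once, and each $W$ is a polynomial in values of $a$. □

### 3.3. Approximation of the posterior density

Fix a rate

$$\frac12<\lambda<\frac12+\frac td. \tag{3.5}$$

Since $d\ge2$, we have $\lambda<1$.

**Proposition 3.4.** *For all real $n,R\ge1$ there is an analytic algorithm $F_n$ with expected work $\lesssim_Rn$ such that*

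$$\sup_{g\in\mathcal S_R}\|F_n(g)-F(g)\|_{\rm rms}\lesssim_Rn^{-\lambda}.$$

*Proof.* Choose $\eta$ so small that $d/2+t-2\eta\ge\lambda(d+\eta)$. Take the smallest $l\ge1$ with $h\le e^{-C_1R}n^{-1/(d+\eta)}$. For $C_1$ large, both $|\mathcal E_h|$ and $\|\hat{\mathcal E}-\mathcal E_h\|_{\rm rms}$ are at most $1/2$. Let $i_0=\lceil d/(2t)\rceil$, and use independent copies of $\hat{\mathcal E}$ to define

$$F_n=\sum_{i=0}^{i_0}\frac1{i!}D^i\Theta(\mathcal Y_h)[\hat{\mathcal E}_1,\dots,\hat{\mathcal E}_i].$$

This algorithm is analytic. Its expected work is $\lesssim_Rh^{-d-\eta}\lesssim_Rn$.

By (2.5) and Cauchy's estimate, the derivatives of $\Theta$ up to order $i_0+1$ are $\lesssim_R1$ on the segment from $\mathcal Y_h$ to $\mathcal Y$. If every $\hat{\mathcal E}_i$ is replaced by $\mathcal E_h$, the Taylor remainder is therefore $\lesssim_Rh^{t(i_0+1)}\le h^{d/2+t}$. Telescoping and independence give

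$$\|\hat{\mathcal E}_1\otimes\dots\otimes\hat{\mathcal E}_i-\mathcal E_h^{\otimes i}\|_{\rm rms}\le i\,\|\hat{\mathcal E}-\mathcal E_h\|_{\rm rms}.$$

The total error is thus $\lesssim_Rh^{d/2+t-2\eta}\le n^{-\lambda}$. □

## 4. Parametric integration and complexity

For $\Lambda\ge1$, put $\bar u_j=\max(-\Lambda,\min(\Lambda,u_j))$. We approximate $\mathbb EF(g(\bar u))$ by a sparse grid rule, and its difference from $\mathbb EF(g(u))$ by Monte Carlo.

### 4.1. Sparse quadrature for the bounded parameters

**Proposition 4.1.** *Let*

$$R=1+\|\bar K\|_X+\Lambda\sum_j\bar b_j,\qquad \theta=\theta(R),\qquad S=\exp\big(C\theta^{-1/(s-1)}\big),$$

*with $C$ sufficiently large. For each $n\ge1$ there is an estimator $Q_n$, with expected work $\lesssim_RSn\log^2(Sn)$, such that*

$$\|Q_n-\mathbb EF(g(\bar u))\|_{\rm rms}\lesssim_RS^2n^{-\lambda}.$$

*Proof. Step 1: univariate rules.* For $i\ge1$, partition $\mathbb R$ into two half-lines and the intervals of length $2^{-i}$ tiling $[-2i,2i]$. These partitions are nested. Let $v^{(i)}$ be the conditional expectation of $\bar u_1$ given the cell containing $u_1$, and put $v^{(0)}=0$. This is a martingale with values in $[-\Lambda,\Lambda]$, and

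$$\mathbb E|\bar u_1-v^{(i)}|^2\le4^{-i}+\mathbb E[u_1^2;\,|u_1|>2i]\le C4^{-i}.$$

Set $\Delta_i\varphi=\mathbb E[\varphi(v^{(i)})-\varphi(v^{(i-1)})]$. In Taylor's formula at $v^{(i-1)}$, the linear term has mean zero. Hence $\Delta_i\varphi$ is the integral of $\varphi''$ against a positive measure on $[-\Lambda,\Lambda]$ of mass at most $c_14^{-i}$. The rule uses at most $c_13^i$ nodes. Here $c_1\ge1$ is absolute, and each node and weight costs $O(1)$.

*Step 2: tensor products.* Let $\nu$ be a sequence of nonnegative integers with finite support $A$, and let $m=|A|$. For a function $H$ of $g$, define $\Delta_\nu H$ by applying $\Delta_{\nu_j}$ to $H(g(u))$ in each variable $u_j$, $j\in A$, and setting the other variables to zero.

Put $\tilde b_j=\bar b_j+b_j/\theta$. The polydisc with radii $1/(m\tilde b_j)$ around any point of $[-\Lambda,\Lambda]^A$ is mapped by $g$ into $\mathcal S_R$. For a random holomorphic $H$, Cauchy's formula and Minkowski's inequality give

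$$\|\Delta_\nu H\|_{\rm rms}\le e_\nu\sup_{g\in\mathcal S_R}\|H(g)\|_{\rm rms},\qquad e_\nu=\prod_{j\in A}2c_1m^2\tilde b_j^24^{-\nu_j}. \tag{4.1}$$

The rule $\Delta_\nu$ has at most $w_\nu=\prod_{j\in A}c_13^{\nu_j}$ nodes.

*Step 3: summability.* Sum the geometric series in each $\nu_j$, and use $m^m\le e^mm!$. This gives

$$\sum_\nu\sqrt{e_\nu w_\nu}\le\sum_{A\text{ finite}}|A|!\prod_{j\in A}C\tilde b_j=\int_0^\infty e^{-y}\prod_j(1+C\tilde b_jy)\,dy.$$

Since $(\bar b_j)$ is summable, $\sum_j\log(1+C\bar b_jy)=o(y)$ as $y\to\infty$. This sum is therefore at most $y/4+C$. Comparison with an integral and Young's inequality give

$$\sum_j\log(1+Cb_jy/\theta)\le C(y/\theta)^{1/s}\le y/4+C\theta^{-1/(s-1)}.$$

Consequently,

$$\sum_\nu\sqrt{e_\nu w_\nu}\le S. \tag{4.2}$$

In particular, $\sum_\nu\Delta_\nu F$ converges absolutely. Its partial sum over the indices supported in $\{1,\dots,J\}$ with all $\nu_j\le i$ is the mean of $F(g(v_1^{(i)},\dots,v_J^{(i)},0,\dots))$, where the $v_j^{(i)}$ are independent copies of $v^{(i)}$. Letting $i\to\infty$ and then $J\to\infty$ identifies the full sum as $\mathbb EF(g(\bar u))$.

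*Step 4: allocation of work.* Define

$$n_\nu=n\sqrt{e_\nu/w_\nu},\qquad Q_n=\sum_{n_\nu\ge1}\Delta_\nu F_{n_\nu}.$$

Within each summand, use the same random numbers at all nodes. Then (4.1) applies to $F_{n_\nu}-F$. For the omitted indices, apply it to $F$ and use $1\le n_\nu^{-\lambda}$. Since $w_\nu\ge1$ and $\lambda<1$, the error is

$$\lesssim_R\sum_\nu e_\nu n_\nu^{-\lambda}\le n^{-\lambda}\sum_\nu\big(\sqrt{e_\nu w_\nu}\big)^{2-\lambda}\le S^2n^{-\lambda}.$$

By (4.2), $\sum_\nu w_\nu n_\nu\le Sn$. Every retained index thus satisfies $3^m\le Sn$, so a value of $g$ at one of its nodes costs $O(\log(Sn))$.

It remains to list the retained indices, of which there are at most $Sn$. For fixed $m$, describe $\nu$ by its first active position, the gaps between active positions, and its nonzero entries. The number $n_\nu$ is nonincreasing in each of these $2m$ positive integers. Nested loops therefore list the indices at cost $O(m^2)$ each. This proves the work bound. □

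### 4.2. The Gaussian tails

**Proposition 4.2.** *For every $\Lambda\ge1$, one can generate with expected work at most $C$ a random vector $\Xi$ such that*

$$\mathbb E\Xi=\mathbb EF(g(u))-\mathbb EF(g(\bar u)),\qquad \mathbb E|\Xi|^2\le Ce^{-\Lambda^2/8}.$$

*The constants are independent of $\Lambda$.*

*Proof.* For $v=u$ or $v=\bar u$, put $g_{<j}=\bar K+\sum_{m<j}v_m\psi_m$ and

$$D_jH(v)=\tfrac12H(g_{<j}+v_j\psi_j)+\tfrac12H(g_{<j}-v_j\psi_j)-H(g_{<j}).$$

Let $R_j=1+\|\bar K\|_X+\sum_{m\le j}\bar b_m|u_m|$. Cauchy's estimate on circles of radius $\theta(R_j)/\bar b_j$ shows that, conditionally on $u$,

$$\|D_jH(v)\|_{\rm rms}\lesssim_{R_j}\bar b_j^2u_j^2\sup_{g\in\mathcal S_{R_j}}\|H(g)\|_{\rm rms}. \tag{4.3}$$

By symmetry of $v_j$, telescoping, and dominated convergence using (2.1),

$$\mathbb EF(g(v))=F(\bar K)+\sum_{j\ge1}\mathbb ED_jF(v).$$

Draw $j\ge1$ and $i\ge0$ with probability $\pi_{ji}=c\,j^{-5/2}2^{-(\lambda+1/2)i}$, and then draw $u_1,\dots,u_j$. Use Proposition 3.4 with parameter $R_j$ to form $H_i=F_{2^i}-F_{2^{i-1}}$, where $H_0=F_1$. With the same realization of $H_i$ in both terms, set

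$$\Xi=\pi_{ji}^{-1}\big(D_jH_i(u)-D_jH_i(\bar u)\big).$$

On $\mathcal S_{R_j}$, conditionally on $u$, we have $\|H_i\|_{\rm rms}\lesssim_{R_j}2^{-\lambda i}$ and $\sum_i\mathbb EH_i=F$. By (4.3) all the series converge absolutely, so $\Xi$ has the stated mean.

The difference vanishes unless $\max_{m\le j}|u_m|>\Lambda$. This event has probability at most $2je^{-\Lambda^2/2}$. Monotonicity and summability give $\bar b_j\le C/j$. By (4.3), (2.1) and Hölder's inequality,

$$\mathbb E|\Xi|^2\le C\sum_{j,i}j^{-3/2}2^{-(\lambda-1/2)i}\big(je^{-\Lambda^2/2}\big)^{1/4}\le Ce^{-\Lambda^2/8}.$$

The expected work is at most $C\sum_{j,i}\pi_{ji}\,j\,2^i\,\mathbb Ee^{CR_j}$, which is finite because $\lambda>1/2$. □

### 4.3. Complexity analysis

**Theorem 4.3.** *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded convex polytope, and let Assumptions 2.1 and 2.2 hold with $0<t\le1$. For every $0<\varepsilon<e^{-e}$ there is an estimator $\hat E_\varepsilon$ with*

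$$\big\|\hat E_\varepsilon-\mathbb E^{\gamma^\delta}[\ell(P)]\big\|_{\rm rms}\le\varepsilon$$

*whose expected total work satisfies the following bounds.*

*(i) If Assumption 2.3 holds, then for any prescribed $\eta>0$ it is at most*

$$C_\eta\,\varepsilon^{-\frac{2d}{d+2t}-\eta}.$$

*(ii) Without Assumption 2.3, it is at most*

$$C\varepsilon^{-2}\exp\big(-c(\log\log\varepsilon^{-1})^2\big).$$

*Proof.* Given $\Lambda$, take $R$ and $S$ from Proposition 4.1. Choose

$$n=(e^{CR}S^2/\varepsilon)^{1/\lambda},\qquad M=\lceil\varepsilon^{-2}e^{-\Lambda^2/8}\rceil.$$

With independent copies $\Xi_m$ of $\Xi$, put

$$(\hat Z,\hat Z')=Q_n+\frac1M\sum_{m=1}^M\Xi_m,\qquad \hat E_\varepsilon=\frac{\hat Z'}{\max(\hat Z,z_0)}.$$

These quantities are real, because the algorithm uses only real $g$. By Propositions 4.1 and 4.2, $(\hat Z,\hat Z')$ has root mean square error at most $C\varepsilon$. The same holds for the ratio, since

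$$|\hat E_\varepsilon-Z'/Z|\le z_0^{-1}|\hat Z'-Z'|+z_0^{-2}|Z'|\,|\hat Z-Z|.$$

Rescaling $\varepsilon$ removes the constant. The expected work is at most

$$e^{CR}Sn\log^2(Sn)+CM. \tag{4.4}$$

Write $L=\log\varepsilon^{-1}$. For (i), take $\Lambda=4\sqrt L$. Then $M=1$ and $R\le C\sqrt L$. In case (a), $S\le C$. In case (b),

$$\log S\le CR^{2/(s-1)}\le CL^{1/(s-1)}=o(L),$$

because $s>2$. In both cases, (4.4) is at most $\varepsilon^{-1/\lambda-o(1)}$. Now choose $\lambda$ sufficiently close to $1/2+t/d$.

For (ii), use $\theta(R)=e^{-CR}$ and $\Lambda=\max(1,c\log L)$. For $c$ small enough, $\log S\le Ce^{C\Lambda}\le C\sqrt L$. The first term of (4.4) is again at most $\varepsilon^{-1/\lambda-o(1)}$, with $1/\lambda<2$. The second term gives the stated bound. □

### 4.4. Optimality of the exponent

**Proposition 4.4.** *Fix a constant $K_*\ge0$, and let $\psi_j=0$ and $f=o_0=\dots=o_k=1$. Consider any adaptive randomized algorithm that accesses $\bar K$ through point values and uses on average at most $n\ge1$ of them for each input. For some real $\bar K$ with $\|\bar K\|_X\le1$, its root mean square error for $\mathbb E^{\gamma^\delta}[\ell(P)]$ is at least $cn^{-1/2-t/d}$.*

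These inputs satisfy Assumptions 2.1, 2.2 and 2.3(b), and also 2.3(a) if $K_*>0$. Hence the exponent $2d/(d+2t)$ cannot be lowered on either class.

*Proof.* It suffices to consider large $n$. The solution $P_0$ for the constant coefficient $K_*+1$ is smooth and nonconstant in $D$. Choose a cube in $D$ on which $|\nabla P_0|\ge c$. Divide it into $N$ cubes $Q_i$ of side $h$, where $4n\le N\le Cn$.

Let $\chi_i$ be copies of a fixed smooth bump $0\le\chi\le1/2$, $\chi\ne0$, translated and dilated to have support inside $Q_i$. For independent uniform signs $\sigma_i$, set

$$\bar K_\sigma=\log\Big(1+h^t\sum_i\sigma_i\chi_i\Big).$$

If $\chi$ is small enough, then $\|\bar K_\sigma\|_X\le1$. The quantity to be computed is $\mathcal I(\sigma)=\int P_\sigma$.

Let $\sigma^i$ be $\sigma$ with the $i$th sign reversed. Testing the two equations against each other gives

$$d_i(\sigma):=\tfrac12\big(\mathcal I|_{\sigma_i=-1}-\mathcal I|_{\sigma_i=1}\big)=h^t\int\chi_i\nabla P_\sigma\cdot\nabla P_{\sigma^i}.$$

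Energy estimates give

$$\|\nabla(P_{\sigma^i}-P_\sigma)\|_{L^2}\le Ch^t\|\nabla P_\sigma\|_{L^2(Q_i)},\qquad \|\nabla(P_\sigma-P_0)\|_{L^2}\le Ch^t.$$

Thus, for every $\sigma$ and every set $A$ of at least $N/2$ indices,

$$\sum_{i\in A}d_i(\sigma)\ge h^t\Big(\sum_{i\in A}\int\chi_i|\nabla P_0|^2-Ch^t\Big)\ge ch^t.$$

Each evaluation reveals at most one sign. By Markov's inequality, with probability at least $1/2$ the set $A$ of unrevealed signs has at least $N/2$ elements. Given the algorithm's random numbers and the revealed signs, the remaining signs are independent and uniform. Under this conditional law, $\mathbb E[\sigma_i\mathcal I]=-\mathbb Ed_i$ for $i\in A$. Bessel's inequality therefore yields

$$\operatorname{Var}\mathcal I\ge\sum_{i\in A}(\mathbb Ed_i)^2\ge ch^{2t}/N.$$

The mean square error, averaged over $\sigma$, is at least $cn^{-1-2t/d}$. □

## 5. Concluding Remarks

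Under Assumptions 2.1–2.3, in convex polytopes with $d\ge2$, computing the posterior expectation from point values has complexity exponent exactly $2d/(d+2t)$. The lower bound already holds for a single forward problem. Integration over infinitely many Gaussian parameters, evaluation of the expansion, and conditioning on the data therefore add nothing to the exponent.

Assumption 2.3 enters only through the width $\theta(R)$ and the resulting constant $S$. Without it, the width that we can prove is exponentially small in $R$, and the gain in Theorem 4.3(ii) is subpolynomial. We do not know whether an exponent below $2$ is attainable in that generality.

The analysis does not cover priors that violate the summability in Assumption 2.1, or arbitrary functionals in $H^{-1}(D)$. The method computes expectations and does not produce posterior samples. Its constants are not uniform in $d$, $k$ or $\Sigma$, and we make no claim about its efficiency at moderate tolerances.

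## 6. Appendix A: Proof of Proposition 3.1

Let $\Pi$ be the orthogonal projection of $L^2(D;\mathbb C^d)$ onto $\nabla H_0^1$. Put $\mathbf O=\nabla(-\Delta)^{-1}o$, with Dirichlet boundary conditions. Using (2.2), define

$$\tau=a_-/a_+^2,\qquad \kappa=a_-^2/(2a_+^2),\qquad \beta=1-\tau a.$$

Then $\|\beta\|_\infty\le1-\kappa$, $[\beta]_t\le1$ and $\kappa^{-1}\lesssim_R1$. Consider the operator

$$\mathcal M=\beta+(\Pi\beta-\beta\Pi).$$

With respect to $\Pi$ and $\Pi^\perp=I-\Pi$, it is block triangular. Its diagonal blocks are $\Pi\beta\Pi$ and $\Pi^\perp\beta\Pi^\perp$, and its off-diagonal block is $2\Pi\beta\Pi^\perp$. Hence

$$\|\mathcal M^m\|_{L^2\to L^2}\le(1+2m)(1-\kappa)^m. \tag{6.1}$$

The equation $\Pi(a\nabla z)=\mathbf O$ implies $\nabla z=\tau\mathbf O+\mathcal M\nabla z$, so

$$\nabla z=\tau\sum_{m\ge0}\mathcal M^m\mathbf O. \tag{6.2}$$

As in the classical method of freezing coefficients, the commutator in $\mathcal M$ has an integrable singularity. We first show how to sample it.

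**Lemma 6.1.** *For each $x\in D$, one can generate with expected work at most $C$ a random probability density $p$ on $D$, a random matrix function $\mathsf k$, a random vector function $\mathsf k'$, and random numbers $\omega,\omega'\ge0$. They do not depend on $g$. The functions can be evaluated, and a point $Y$ can be drawn from $p$, at cost $O(1)$. For some $c_2>0$, uniformly in $x$,*

$$|\mathsf k(y)|\,|y-x|^t\le\omega p(y),\qquad |\mathsf k'(y)|\le\omega'p(y),\qquad \mathbb E[\omega^2+\omega'^2+\omega^2p(Y)^{c_2}]\le C. \tag{6.3}$$

*For a bounded Borel vector field $\varphi$, define*

$$\tilde{\mathcal M}\varphi(x)=\beta(x)\varphi(x)+\mathbb E\int\mathsf k(y)(\beta(y)-\beta(x))\varphi(y)\,dy,\qquad \tilde{\mathbf O}(x)=\mathbb E\int\mathsf k'(y)o(y)\,dy.$$

*Then $\tilde{\mathcal M}\varphi=\rho^\eta\mathcal M(\rho^{-\eta}\varphi)$ and $\tilde{\mathbf O}=\rho^\eta\mathbf O$ almost everywhere.*

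*Proof. Step 1: local identities.* Let $\phi(y)=c(1-|y|^2)_+^2$ have integral one. With $G$ the fundamental solution of $-\Delta$, put $\Gamma=G-G*\phi$. This function vanishes outside the unit ball. Inside, it differs from $G$ by a polynomial. It is $C^2$ away from the origin, and

$$|\Gamma(y)|+|\nabla\Gamma(y)|\le C|y|^{1-d},\qquad |\nabla^2\Gamma(y)|\le C|y|^{-d}.$$

Write $\phi_r=r^{-d}\phi(\cdot/r)$ and $\Gamma_r=r^{2-d}\Gamma(\cdot/r)$.

Let $w\in H_0^1$ solve $-\Delta w=o-\nabla\cdot\mathbf q$, where $\rho^\eta\mathbf q$ is bounded. Since $\eta<1/d$, the field $\mathbf q$ is integrable to a power greater than $d$. The global Hölder estimate for such data [5, Theorems 8.16 and 8.29] shows that $w$ is continuous on $\bar D$ and vanishes on $\partial D$. Convolving the equation with $\Gamma_r$ gives, on $\{\rho>r\}$,

$$w=\phi_r*w+\Gamma_r*o-\nabla\Gamma_r*\mathbf q. \tag{6.4}$$

For $\mathbf q=0$, differentiation gives

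$$\mathbf O(x)=(\nabla\phi_r*w)(x)+(\nabla\Gamma_r*o)(x). \tag{6.5}$$

For general $\mathbf q$, the gradient of $\nabla\Gamma_r*\mathbf q$ is $\mathrm{p.v.}\,\nabla^2\Gamma_r*\mathbf q-\mathbf q/d$. Set $o=0$, differentiate (6.4) for $\mathbf q=\beta\rho^{-\eta}\varphi$, and subtract $\beta(x)$ times the result for $\mathbf q=\rho^{-\eta}\varphi$. The terms $\mathbf q/d$ cancel, leaving

$$(\Pi\beta-\beta\Pi)(\rho^{-\eta}\varphi)(x)=(\nabla\phi_r*w^x)(x)-\int\nabla^2\Gamma_r(x-y)\mathbf q^x(y)\,dy. \tag{6.6}$$

Here $\mathbf q^x=(\beta-\beta(x))\rho^{-\eta}\varphi$, and $w^x\in H_0^1$ is defined by $\nabla w^x=\Pi\mathbf q^x$. The integral converges absolutely. For almost every $x$, (6.5) and (6.6) hold for all rational $r<\rho(x)$. By continuity in $r$, they also hold for $r=\rho(x)/2$.

*Step 2: a killed walk.* Put $\alpha=1-\eta$, $x_0=x$ and $r_n=\rho(x_n)/2$. Draw $x_1$ uniformly in the ball $B(x,r_0)$, and let

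$$\mathbf c=|B(x,r_0)|\,\nabla\phi_{r_0}(x-x_1).$$

Then $|\mathbf c|\le C/\rho(x)$ and $(\nabla\phi_{r_0}*w)(x)=\mathbb E[\mathbf c\,w(x_1)]$.

From $x_n$, $n\ge1$, draw $\xi$ with density $\phi$. Move to $x_n\pm r_n\xi$ with the respective probabilities

$$\tfrac12\big(\rho(x_n\pm r_n\xi)/\rho(x_n)\big)^\alpha,$$

and stop otherwise. The two probabilities sum to at most one because $\rho^\alpha$ is concave. Bound $\rho$ by the distance to the supporting hyperplane nearest to $x_n$. The survival probability is then at most

$$\int(1+\xi_1/2)^\alpha\phi(\xi)\,d\xi<1.$$

Thus the number $N$ of visited points $x_0,\dots,x_{N-1}$ has a geometric tail, uniformly in $x$.

Iterating (6.4) yields

$$w(x_1)=\mathbb E\Big[\sum_{n=1}^{N-1}\frac{\rho(x_1)^\alpha}{\rho(x_n)^\alpha}\big(\Gamma_{r_n}*o-\nabla\Gamma_{r_n}*\mathbf q\big)(x_n)\ \Big|\ x_1\Big]. \tag{6.7}$$

To justify the limit, note that the remainder after $n$ iterations is $\mathbb Ew(x'_{n+1})$. Here $x'$ is the walk from $x_1$ with steps $\rho(x'_n)\xi/2$ and no killing. The preceding bound gives $\mathbb E\rho(x_n')^\alpha\to0$. The remainder therefore tends to zero, because $w$ is continuous and vanishes on $\partial D$.

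*Step 3: the kernels.* Choose $n$ uniformly in $\{0,\dots,N-1\}$. If $n=0$, put

$$\mathsf k(y)=-N\frac{\rho(x)^\eta}{\rho(y)^\eta}\nabla^2\Gamma_{r_0}(x-y),\qquad \mathsf k'(y)=N\rho(x)^\eta\nabla\Gamma_{r_0}(x-y).$$

If $n\ge1$, put $\mathbf c_n=N\rho(x)^\eta\rho(x_1)^\alpha\rho(x_n)^{-\alpha}\mathbf c$ and

$$\mathsf k(y)=-\rho(y)^{-\eta}\mathbf c_n\nabla\Gamma_{r_n}(x_n-y)^\top,\qquad \mathsf k'(y)=\mathbf c_n\Gamma_{r_n}(x_n-y).$$

The asserted representations follow from (6.5)–(6.7). The bounds below ensure absolute convergence.

Let $p(y)=cr_n^{-t}|y-x_n|^{t-d}$ on $B(x_n,r_n)$, and zero elsewhere. A sample is $Y=x_n+r_n\xi'$, where $\xi'$ has uniform direction and $|\xi'|^t$ is uniform on $(0,1)$. On this ball, $\rho(y)$ is comparable to $r_n$, and

$$|\mathbf c_n|\le CNr_n^{-\alpha},\qquad r_n^{-1}|y-x_n|^{1-d}\le Cp(y).$$

Each step changes $\rho$ by a factor in $[1/2,3/2]$. Hence $r_n\ge2^{-N}\rho(x)$ and $|y-x|\le\min(\operatorname{diam}D,2^N\rho(x))$. The first two inequalities in (6.3) now hold with

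$$\omega=CN\min(1,2^N\rho(x))^t,\qquad \omega'=CN.$$

Finally, $p(Y)\le C(2^N/\rho(x))^d|\xi'|^{-d}$. If $dc_2<t$, then $\omega^2\le CN^2(2^N\rho(x))^{dc_2}$, and so

$$\omega^2p(Y)^{c_2}\le CN^24^{Ndc_2}|\xi'|^{-dc_2}.$$

For small $c_2$, the expectation is bounded uniformly in $x$. □

Given a threshold $B\ge1$, split the kernel $A(y)=\mathsf k(y)(\beta(y)-\beta(x))$ into $A^\flat=A\mathbf 1_{p\le B}$ and $A^\sharp=A\mathbf 1_{p>B}$. By (6.3), uniformly in $x$ and $y$,

$$\mathbb E|A^\flat(y)|^2\le CB^2,\qquad \mathbb E|A^\sharp(Y)/p(Y)|^2\le CB^{-c_2}. \tag{6.8}$$

**Lemma 6.2.** *On bounded Borel fields with the supremum norm,*

$$\|\tilde{\mathcal M}^m\|\le C_*(1-\kappa/2)^m,\qquad 1\le C_*\lesssim_R1.$$

*Proof.* Choose $B\lesssim_R1$ so that the operator defined by $A^\sharp$ has norm at most $\kappa/2$. Let $\sup|\varphi|\le1$ and $y_m=\sup|\tilde{\mathcal M}^m\varphi|$. Since $\rho^{-\eta}\in L^2$, Lemma 6.1 and (6.1) give

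$$y_{m+1}\le(1-\kappa/2)y_m+CB\|\tilde{\mathcal M}^m\varphi\|_{L^1}\le(1-\kappa/2)y_m+CB(1+2m)(1-\kappa)^m.$$

Summing this recursion proves the claim with $C_*=1+CB\kappa^{-2}$. □

*Proof of Proposition 3.1.* By (6.2) and the two lemmas,

$$\rho^\eta\nabla z=\tau\sum_{m\ge0}\tilde{\mathcal M}^m\tilde{\mathbf O}\quad\text{almost everywhere}, \tag{6.9}$$

and the series converges uniformly. Thus $\|\rho^\eta\nabla z\|_\infty\lesssim_R1$. Since $\eta<1/d$, Morrey's embedding gives the other assertions about $z$.

We simulate (6.9) up to $m_0=\lceil2dl/\kappa\rceil$. At each time there are finitely many particles, with positions $x_i$ and row vector weights $W_i$. Write $\mu_m\varphi=\sum_iW_i\varphi(x_i)$ for the population at time $m$. Initially there is one particle, at $x$, with weight $\rho(x)^{-\eta}W^\top$.

Fix a new threshold $B$ and an integer $M$, to be chosen below. One time step consists of three operations, all based on the old population.

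1. Each particle stays in place and receives the weight $W_i\beta(x_i)$.
2. With probability $1/m_0$, each particle produces a child at $Y_i$ with weight $m_0W_iA_i^\sharp(Y_i)/p_i(Y_i)$.
3. We add $M$ particles at independent uniform points of $D$. The particle at $\xi$ has weight $|D|M^{-1}\sum_iW_iA_i^\flat(\xi)$.

Every kernel occurring here is a fresh independent sample from Lemma 6.1 at $x_i$. In operation 3, this includes fresh kernels for each new point. Consequently,

$$\mathbb E[\mu_{m+1}\varphi\mid\text{past}]=\mu_m\tilde{\mathcal M}\varphi.$$

Define

$$\mathsf S_m=\mathbb E\sum_i|W_i|^2,\qquad \mathsf V_m=\sup_{\sup|\varphi|\le1}\mathbb E|\mu_m\varphi|^2,$$

where $\varphi$ is deterministic. Let $\mathsf I_m$ be the expected sum of the squared weights of the particles created at time $m+1$.

By (6.8), operation 2 contributes at most $Cm_0B^{-c_2}\mathsf S_m$ to $\mathsf I_m$. In operation 3, condition on the old population and on $\xi$. The mean of $\sum_iW_iA_i^\flat(\xi)$ is then $\mu_m$ applied to $d$ fields bounded by $CB$, which depend only on $\xi$. Its variance is at most $CB^2\sum_i|W_i|^2$. Since $\xi$ is independent of the population,

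$$\mathsf I_m\le\zeta(\mathsf S_m+\mathsf V_m),\qquad \zeta=C(m_0B^{-c_2}+B^2/M). \tag{6.10}$$

The new particles are conditionally independent. Thus $(\mu_{m+1}-\mu_m\tilde{\mathcal M})\varphi$ is a martingale difference with second moment at most $\mathsf I_m\sup|\varphi|^2$. The terms in

$$\mu_m\varphi=\mu_0\tilde{\mathcal M}^m\varphi+\sum_{n<m}(\mu_{n+1}-\mu_n\tilde{\mathcal M})\tilde{\mathcal M}^{m-1-n}\varphi$$

are orthogonal. Put $\mathsf U_m=\sigma^2+\sum_{n<m}\mathsf I_n$. Lemma 6.2 gives $\mathsf V_m\le C_*^2\mathsf U_m$, and $|\beta|\le1$ gives $\mathsf S_m\le\mathsf U_m$.

Choose first $B$ and then $M$, both $\lesssim_Rm_0^C$, so that $\zeta(1+C_*^2)\le1/m_0$. By (6.10), $\mathsf U_{m+1}\le(1+1/m_0)\mathsf U_m$. Hence

$$\mathsf S_m+\mathsf V_m\lesssim_R\sigma^2\qquad(m\le m_0). \tag{6.11}$$

With further independent samples from Lemma 6.1, the algorithm returns

$$\hat z=\tau\sum_{m=0}^{m_0}\ \sum_{i\text{ at time }m}W_i\,\frac{\mathsf k_i'(Y_i)o(Y_i)}{p_i(Y_i)}.$$

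Each inner sum has conditional mean $\mu_m\tilde{\mathbf O}$ and second moment at most $C(\mathsf V_m+\mathsf S_m)$. By (6.11), $\|\hat z\|_{\rm rms}\lesssim_Rm_0\sigma\lesssim_Rl\sigma$. Since $x$ has a density, (6.9) and Lemma 6.2 show that the bias is $\lesssim_R(1-\kappa/2)^{m_0}\sigma\le2^{-dl}\sigma$.

The expected population sizes satisfy $n_{m+1}\le(1+1/m_0)n_m+M$, so $n_m\le e(1+m_0M)$ for $m\le m_0$. A step has expected cost $O(Mn_m)$. The total expected work is therefore $\lesssim_Rl^C$.

Positions and branching decisions do not depend on $g$. The output is linear in $W$ and polynomial in point values of $a$. Thus the algorithm is analytic. □

## 7. Appendix B: Proof of Proposition 2.4 in case (b)

*Step 1: a bound for real coefficients.* Let $g$ be real with $\|g\|_\infty\le2R$, and let $o\in\{o_1,\dots,o_k\}$. The maximum principle and Stampacchia's estimate [5, Theorem 8.16] give $0\le P,z\le C/\inf a\le Ce^{2R}$. We claim that

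$$\int a|\nabla P|\,|\nabla z|\le CR\Big(1+\int oP\Big). \tag{7.1}$$

Put $\Psi(y)=\int_0^y\log(1+v)\,dv$. Test the equation for $P$ with $(1+z)\log(1+P)$, and the equation for $z$ with $\Psi(P)$. Both test functions belong to $H_0^1$. Subtraction gives

$$\int a\frac{1+z}{1+P}|\nabla P|^2=\int f(1+z)\log(1+P)-\int o\Psi(P).$$

Now $f\ge0$, $o\Psi(P)\ge0$, $\log(1+P)\le CR$ and $\int fz=\int oP$. The right side is therefore at most $CR(1+\int oP)$. The same bound holds with $P$ and $z$ interchanged. The Cauchy–Schwarz inequality proves (7.1).

*Step 2: complex perturbations.* Write $g\in\mathcal S(R,\theta)$ as $g_0+\mathrm i\theta v$, with $g_0,v$ real and $\|v\|_\infty\le1$. The function

$$\varphi(\zeta)=\int oP(g_0+\zeta v)$$

is holomorphic near the closed unit disc and is bounded there by $e^{CR}$. For real $\zeta\in[-1,1]$ it is nonnegative, and

$$\varphi'(\zeta)=-\int ve^{g_0+\zeta v}\nabla P\cdot\nabla z.$$

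Since $K_*\ge0$, (7.1) gives $|\varphi'|\le C_1R(1+\varphi)$, where we may take $C_1\ge2$. Hence $1+\varphi\le e(1+\varphi(0))$ on $[-\zeta_0,\zeta_0]$, with $\zeta_0=1/(C_1R)$.

By Cauchy's estimates, a Taylor polynomial of $\varphi$ of some degree $1\le m\le CR$ differs from $\varphi$ by at most $1$ on $|\zeta|\le1/2$. This polynomial is bounded by $C(1+\varphi(0))$ on $[-\zeta_0,\zeta_0]$.

Bernstein's inequality states that a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^m$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$. For $\varrho=1+1/m$, this ellipse contains the disc of radius $1/(2m)$. After rescaling, we obtain

$$|\varphi(\zeta)|\le C(1+\varphi(0))\qquad\text{for }|\zeta|\le cR^{-2}.$$

For $\theta\le cR^{-2}$, the Schwarz lemma now gives

$$|\varphi(\mathrm i\theta)-\varphi(0)|\le CR^2\theta\,(1+\varphi(0)). \tag{7.2}$$

*Step 3: the likelihood.* Let $G_0\in\mathbb R^k$ consist of the last $k$ components of $\mathcal Y(g_0)$. If $|y-\mathcal Y(g)|\le2$, then (7.2) implies

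$$|y'-G_0|\le2+CR^2\theta(1+|G_0|).$$

For $\theta=cR^{-2}$ with $c$ sufficiently small, it follows that

$$|\operatorname{Im}y'|_\Sigma\le\tfrac14|G_0|_\Sigma+C,\qquad |\delta-\operatorname{Re}y'|_\Sigma\ge\tfrac34|G_0|_\Sigma-C.$$

Thus (2.6) is bounded by a constant, which proves (2.5). □
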